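# Slow and Fast Mixing in Pyramid Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pyramid quantile regression fits several quantile planes at once, through a likelihood that jumps across each plane. We determine how hard its posterior is to sample as the sample size $n$ grows. We fix the quantile levels and the number of covariates, which is at least one, and restrict the prior to a compact set. We assume continuous covariates, a smooth true conditional density, and a unique, interior, non-degenerate least false parameter at which some jump is present. With probability tending to one, every sampler that leaves one of the pyramids unchanged at each step then has worst-case mixing time at least $\exp(n^{1/3-\delta})$, for any $\delta>0$. So does random walk Metropolis scaled to the posterior covariance. For single-site uniform proposals the exponent $1/3$ is exact, provided the expected log-likelihood has no second coordinatewise maximum. In contrast, a random walk with scale-free increments mixes from every starting point in a number of steps polynomial in $\log n$. The proofs describe the level sets of the likelihood up to logarithmic factors. They also show that credible intervals for a plane with a jump have length at most $n^{-1}$ times a power of $\log n$, and coverage tending to zero.

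## 1 Introduction

Linear quantile regression, introduced by Koenker and Bassett (1978), describes a real response $Y$ through its conditional quantiles given covariates $X=x\in\mathcal X\subset\mathbb R^P$. With $z=(1,x')'$, the model at levels $\tau_1<\dots<\tau_T$ is
$$Q_Y(\tau_t\mid x)=z'\beta_t,\qquad t=1,\dots,T.$$
A Bayesian analysis also needs a density between these planes. A convenient choice is to spread the known mass of each cell according to a fixed shape. Hjort and Walker (2009) did this for quantile pyramids, and Reich and Smith (2013) and Feng, Chen and He (2015) used related constructions in regression.

In the pyramid quantile regression (PQR) of Rodrigues, Dortet-Bernadet and Fan (2016) the shape is Normal, and the prior places a quantile pyramid at each of $P+1$ pivotal covariate values. Those authors sample the posterior by Markov chain Monte Carlo (MCMC) and report good coverage in small samples. They anticipate quicker convergence of the chain in large samples, where crossing is rarer. Rodrigues et al. (2017) seek better mixing by optimising the pivots.

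General theory gives some grounds for this optimism. When a posterior is close to Gaussian, standard samplers mix quickly from a warm start, even for a non-smooth criterion (Belloni and Chernozhukov 2009; Tang and Yang 2022). The familiar examples of slow mixing rely on competing modes of the expected log-likelihood (Mossel and Vigoda 2006) or on growing dimension (Yang, Wainwright and Jordan 2016; Bandeira et al. 2023).

PQR, however, fits a discontinuous density to data that usually have a smooth one. Such fits are known to have cube root asymptotics (Kim and Pollard 1990; Banerjee and McKeague 2007), and Jun, Pinkse and Wan (2015) study quasi-posterior means in that regime. The rate $n^{-1/3}$ is therefore expected, as is a posterior narrower than that rate. These limit theorems do not describe the posterior at finer scales, and we know of no mixing time bounds for it.

This paper contributes four results, under the conditions of Section 2.3. First, we locate the level sets of the likelihood at all scales down to $1/n$, up to logarithmic factors. Second, we show that the top of the likelihood reproduces any prescribed finite pattern of separated peaks, with barriers of height nearly $n^{1/3}$. Third, we deduce that the usual samplers can be trapped for a time exponential in nearly $n^{1/3}$, whatever the pivots. Sampling noise alone creates these traps, in fixed dimension and where the expected log-likelihood is strictly concave. Finally, we give a sampler for the same posterior whose mixing time is a power of $\log n$.

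Section 2 sets out the model, the samplers and the conditions. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. Proofs are collected in the Appendix.

## 2 The pyramid posterior and its samplers

### 2.1 Likelihood and prior

Let $\mathcal X$ be compact, let $P\ge1$ and $T\ge1$ be fixed, and put $d=P+1$, $\tau_0=0$ and $\tau_{T+1}=1$. The centring law at $x$ is Normal with mean $z'\mu$ and standard deviation $z'\sigma$. The parameter is
$$\theta=(\beta_1,\dots,\beta_T,\mu,\sigma)\in\mathbb R^D,\qquad D=d(T+2).$$
The values of these $T+2$ affine functions at the pivots $x^0,\dots,x^P$ form a linear reparametrisation.

At each $x$ the planes cut the real line into $T+1$ cells. Let $p_t(x;\theta)$ be the centring probability of cell $t$, and let $w_t=(\tau_t-\tau_{t-1})/p_t$. On cell $t$ the PQR density is
$$f_\theta(y\mid x)=w_t(x;\theta)\,\phi\{y;z'\mu,(z'\sigma)^2\},$$
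where $\phi$ is the Normal density. Equivalently,
$$\log f_\theta(y\mid x)=g_\theta(x,y)+\sum_{t=1}^TJ_t(x;\theta)\,1\{y\le z'\beta_t\},\tag{1}$$
where $g_\theta=\log\phi+\log w_{T+1}$ is smooth and $J_t=\log(w_t/w_{t+1})$ is the jump at plane $t$.

We restrict $\theta$ to a compact convex polytope $\Theta$ with non-empty interior. For $\theta\in\Theta$ and $x\in\mathcal X$, the planes are strictly ordered and $z'\sigma>0$. The prior has a density on $\Theta$ between two fixed positive constants. This holds for the pyramid prior with pivots in $\mathcal X$, restricted to $\Theta$. Only the two constants matter below, so the prior may otherwise depend on the data.

For independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$, write $\Pi_n$ for the posterior and
$$\ell(\theta)=\sum_{i=1}^n\log f_\theta(Y_i\mid X_i),\qquad \Delta(\theta)=\sup_\Theta\ell-\ell(\theta),\qquad L=\log n.$$
Let $\hat\theta$ be a measurable choice of a point with $\Delta(\hat\theta)\le1$.

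### 2.2 Restricted samplers

A sampler is a sequence of Markov kernels on $\Theta$, each leaving $\Pi_n$ invariant. The kernels may depend on the data and need not be reversible. The mixing time $t_{\rm mix}$ is the first time at which the chain is within $1/4$ of $\Pi_n$ in total variation from every starting point.

Fix an integer $R\ge1$ and a number $\alpha>1/3$. We call a sampler *$(R,\alpha)$-restricted at level $t$* if there are hyperplanes $\mathcal H_1,\dots,\mathcal H_R$ through the origin of $\mathbb R^d$ with the following property. At each step and from each state, with probability at least $1-\exp(-n^{1/3})$, the increment of $\beta_t$ lies in
$$\mathcal H_1\cup\dots\cup\mathcal H_R\cup\{b:|b|\le n^{-\alpha}\}.\tag{2}$$
The other parameters may move freely.

If a step leaves the pyramid at $x^p$ unchanged, the increment of $\beta_t$ is orthogonal to $(1,x^{p\prime})'$. With $R=d$ the class therefore contains:

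- the single-site uniform proposals of Rodrigues et al. (2016, Section 3.5);
- the exact Gibbs sampler, with random or systematic scan;
- exact block updates of up to $P$ whole pyramids together with $\mu$ and $\sigma$.

The pivots may be chosen after seeing the data.

### 2.3 Conditions

Let $f^*$ be the true conditional density and let $M(\theta)=\mathbb E\log f_\theta(Y\mid X)$.

**(A)** The law of $X$ gives probability zero to every affine hyperplane. The density $f^*$ is positive, $f^*$ and $\partial_yf^*$ are continuous on $\mathcal X\times\mathbb R$, and $\mathbb EY^4<\infty$.

**(B)** The function $M$ has a unique maximiser $\theta^*$ on $\Theta$. It is an interior point, and $\nabla^2M(\theta^*)$ is negative definite.

**(C)** For at least one $t$, the jump $J_t^*(X)=J_t(X;\theta^*)$ is not almost surely zero.

Under (A), $M$ is twice continuously differentiable. Condition (B) is the usual requirement on a least false parameter. Condition (C) fails only when $f_{\theta^*}$ is the Normal centring density itself, that is, when the pyramids add nothing to the parametric fit.

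We call level $t$ *rough* if $J_t^*(X)$ is not almost surely zero. We write $\theta=(u,v)$, where $u$ collects the coefficients of the rough planes and $v$ the remaining coordinates.

## 3 Large sample behaviour

### 3.1 Shape of the posterior

Moving a rough plane by $\epsilon$ makes about $n\epsilon$ observations change side. This adds noise of order $\sqrt{n\epsilon}$ to $\ell$, while curvature contributes $n\epsilon^2$. Noise dominates below $\epsilon=n^{-1/3}$, where both terms equal $n^{1/3}$. Accordingly, define the box
$$\mathcal B(\lambda)=\Big\{(u,v):\ |u|_\infty\le\min\big(\lambda^2/n,\sqrt{\lambda/n}\big),\ \ |v|_\infty\le\sqrt{\lambda/n}\Big\}.$$

**Theorem 1.** *Under (A)–(C), with probability tending to one, for all $\lambda\ge L^3$,*
$$\Theta\cap\{\hat\theta+L^{-13}\mathcal B(\lambda)\}\ \subset\ \{\theta:\Delta(\theta)\le\lambda\}\ \subset\ \hat\theta+L^{13}\mathcal B(\lambda).$$

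**Corollary 1.** *Assume (A)–(C). Let $t$ be rough and let $e\in\mathbb R^d$ be a unit vector.*

*(i) With probability tending to one, $\Pi_n(|\beta_t-\hat\beta_t|>L^{20}/n)\le n^{-3}$.*

*(ii) For every non-random sequence $b_n$ and every $\delta>0$, $\ \mathbb P(|e'\hat\beta_t-b_n|\le n^{-1/3-\delta})\to0$.*

Thus an equal-tailed credible interval of fixed level for $e'\beta_t$ has length at most $2L^{20}/n$, with probability tending to one. Its coverage tends to zero, both for the true value and for the least false one.

By (i), the posterior covariance of $\beta_t$ is $O(L^{40}/n^2)$. Gaussian random walk Metropolis with a fixed multiple of the posterior covariance is therefore $(1,1/2)$-restricted, even when it updates all parameters together.

### 3.2 Slow mixing

Inside the boxes of Theorem 1, the level sets can break into any prescribed pattern.

**Proposition 1.** *Assume (A)–(C) and let $t$ be rough. For each integer $N\ge1$ there is an $r>0$ with the following property. Let $\Xi\subset\mathbb R^d$ have $N$ points and let $0<\delta<1/3$. With probability tending to one, there are $\gamma\in\mathbb R^d$ and $\epsilon\in[n^{-1/3-\delta},n^{-1/3}]$ such that the closed balls $B_\xi$ with centres $\gamma+\epsilon\xi$ and radius $r\epsilon$ satisfy*
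$$\min_{\xi\in\Xi}\ \sup_{\theta:\,\beta_t\in B_\xi}\ell(\theta)\ -\sup_{\theta:\,\beta_t\notin\bigcup_\xi B_\xi}\ell(\theta)\ \ge\ n^{1/3-\delta/2}.\tag{3}$$

A large enough pattern in general position cannot be connected by moves of the form (2), whichever hyperplanes are used. This leads to the main lower bound.

**Theorem 2.** *Assume (A)–(C) and let $t$ be rough. Fix $R$, $\alpha>1/3$ and $0<\delta<\min(1/3,\alpha-1/3)$. With probability tending to one, the following holds for every sampler that is $(R,\alpha)$-restricted at level $t$. There is a ball of radius $n^{-1/3-\delta}$, lying within distance $n^{-1/3}L$ of $\theta^*$, such that the chain $(\theta_m)$ started uniformly in this ball satisfies*
$$\|\mathrm{Law}(\theta_m)-\Pi_n\|_{TV}\ge1-1/n\qquad\text{for all }m\le\exp(n^{1/3-\delta}).$$
*In particular $t_{\rm mix}\ge\exp(n^{1/3-\delta})$.*

The exponent cannot be raised. Fix the pivots, and consider the sampler that picks one of the $D$ pivotal coordinates at random. It proposes a uniform value on the segment allowed by $\Theta$ and applies the Metropolis rule.

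**Proposition 2.** *Assume (A)–(C). Suppose that from every $\theta\in\Theta$ other than $\theta^*$, some change of one pivotal coordinate within $\Theta$ strictly increases $M$. Then there is a constant $C$ such that this sampler has $t_{\rm mix}\le\exp(Cn^{1/3}L^2)$ with probability tending to one. Hence*
$$\log t_{\rm mix}=n^{1/3+o_{\mathbb P}(1)}.$$

### 3.3 A fast sampler

Theorem 2 suggests moving whole planes, and Theorem 1 suggests doing so at every scale. We propose an increment in all $D$ coordinates at once. Its components are independent, each with density
$$q(s)\propto\frac1{|s|+1/n},\qquad |s|\le\operatorname{diam}\Theta.\tag{4}$$
The proposal is accepted by the Metropolis rule. Call this kernel $\mathcal K$. It needs no tuning and no knowledge of which levels are rough. Increments of this type are known from blind search (Dietzfelbinger et al. 2010), and Guan and Krone (2007) use long-range proposals for multimodal targets.

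**Theorem 3.** *Under (A)–(C) there is a constant $\kappa$, depending only on $P$ and $T$, such that with probability tending to one*
$$\sup_{\theta\in\Theta}\|\mathcal K^m(\theta,\cdot)-\Pi_n\|_{TV}\le2\exp(-m/L^\kappa)\qquad\text{for all }m.$$

Each step costs one likelihood evaluation. A posterior draw of fixed accuracy therefore costs $O(nL^\kappa)$ operations from any starting point.

## 4 Examples

The conditions can hold when the linear quantile model is exactly true at every level. Let $\theta^0$ be an interior point of $\Theta$ with constant standard deviation, parallel planes $z'\beta_t^0=z'\mu^0+q_t^0$, and all $T$ jumps non-zero. Under $\theta^0$ the error $Y-z'\mu^0$ has density $w\phi$, where $w$ is a step function and $\phi$ a Normal density. Let $w^{(s)}$ be the convolution of $w$ with the $N(0,s^2)$ density.

**Proposition 3.** *Suppose that $X$ gives probability zero to every affine hyperplane. Let the error be independent of $X$, with density proportional to $w^{(s)}\phi$. For all sufficiently small $s>0$, conditions (A)–(C) hold and every level is rough.*

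These error densities are analytic and have Gaussian tails. For suitable $\Theta$ they can be taken arbitrarily close to a Normal density in total variation, for any $P$ and any levels.

Whenever (B) holds, the extra hypothesis of Proposition 2 holds on a small enough box around $\theta^*$ in the pivotal coordinates. Indeed $M$ is differentiable and strictly concave there, so a coordinatewise maximum over the box is the global one.

## 5 Discussion

In this setting the usual samplers can be exponentially slow, and the choice of pivots cannot prevent it. The proposal (4) removes the computational difficulty. It does not remove the statistical one, since Corollary 1 concerns the exact posterior. Both come from the jumps in (1), which is an argument for interpolating continuously between the planes.

The results are asymptotic, and we have not optimised constants or powers of $L$. They do not contradict the small-sample simulations of Rodrigues et al. (2016). Nor do they concern pyramids whose depth grows with $n$, or discrete covariates. Theorem 2 exhibits a large region of bad starting points near $\theta^*$. Whether a chain started from the prior is trapped with probability tending to one remains open.

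## Appendix

The main device is to move the observations near the fitted plane so as to raise chosen peaks in $\ell$, at a bounded cost in probability. An event with many disjoint images under such moves must be unlikely. Perturbation arguments of this kind are developed by Chatterjee (2019), and Lemma 4 is in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). The averaging over scales in Lemma 5 recalls the study of slow and fast points of Brownian motion (Kahane 1985).

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$. Put
$$h=\theta-\theta^*,\qquad \rho=n^{-1/3}L,\qquad \mathbb B=\{|h|\le\rho\},\qquad \mathbb B'=\{|h|\le\rho/2\}.$$
Write $I_\beta=1\{y\le z'\beta\}$ and $\nu f=\sum_i\{f(X_i,Y_i)-\mathbb Ef\}$. The symbol $\Omega_n$ denotes an event with probability tending to one, which we shrink finitely many times. Since $\ell$ is jointly Borel in the sample and $\theta$, the suprema and selections below can be taken universally measurable.

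### Preliminary estimates

**Lemma 1.** *Let $\mathcal F_n$ be a uniformly bounded class, covered by polynomially many (in $n$) brackets $[f_-,f_+]$ with $\mathbb E(f_+-f_-)\le1/n$. With probability tending to one, all $f\in\mathcal F_n$ satisfy*
$$|\nu f|\le C\{(nL\,\mathbb Ef^2)^{1/2}+L\}.$$

*Proof.* Take the brackets bounded. Bernstein's inequality and a union bound give the claim for their endpoints. For $f$ in a bracket, $\nu f_--1\le\nu f\le\nu f_++1$ and $\mathbb Ef_\pm^2\le\mathbb Ef^2+C/n$. $\square$

Each class used below is indexed by a bounded parameter of fixed dimension and by polynomially many discrete choices. Its members are sums of products of bounded functions and indicators $1\{y\le q(x)\}$. These functions and thresholds are Lipschitz in the parameter, with constants polynomial in $n$. Since $f^*$ is locally bounded, a polynomially fine grid supplies the brackets.

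**Lemma 2.** *On $\Omega_n$ the following hold.*

*(a) For $|\beta-\beta_t^*|\le1$ and $0<s\le1$, the slab $|y-z'\beta|\le s$ contains at most $C(ns+L)$ observations.*

*(b) Uniformly on $\Theta$,*
$$\Delta(\theta)=\{1+o(1)\}\,n\{M(\theta^*)-M(\theta)\}+O(n^{1/3}L).$$
*In particular $|\hat\theta-\theta^*|\le Cn^{-1/3}L^{1/2}$, $\Delta\le Cn$ on $\Theta$, and $\Delta\ge cn^{1/3}L^2$ outside $\mathbb B'$.*

*(c) We can write $\ell(\theta)=S(\theta)+W(u)+V(\theta)$, where on $\mathbb B$*
$$-CnI\preceq\nabla^2S\preceq-cnI,\qquad|\nabla S|\le Cn^{2/3}L,$$
$$|W(u)-W(\tilde u)|\le C\{(nL|u-\tilde u|)^{1/2}+L\},$$
$$|V(\theta)-V(\tilde\theta)|\le C\rho\{(nL|\theta-\tilde\theta|)^{1/2}+L\}.$$
*Thus $V$ varies by $O(L^2)$ on $\mathbb B$, and by $o(1)$ over distances $O(n^{-1/2})$.*

*Proof.* Part (a) is Lemma 1. Let $G_\theta=g_\theta+\sum_t\{J_t(\cdot;\theta)-J_t^*\}I_{\beta_t^*}$, and define
$$S=nM+\nu G_\theta,\qquad W=\sum_t\nu(J_t^*I_{\beta_t}),\qquad V=\sum_t\nu\big[\{J_t(\cdot;\theta)-J_t^*\}(I_{\beta_t}-I_{\beta_t^*})\big].$$
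By (1) their sum is $\ell$, and almost surely only rough levels contribute to $W$.

The first two derivatives of $G_\theta$ are continuous in $\theta$ and bounded by $C(1+y^2)$. The uniform law of large numbers gives $\sup_\Theta|\nabla^2\nu G_\theta|=o(n)$ on $\Omega_n$. Chebyshev's inequality gives $|\nabla\nu G_{\theta^*}|\le\sqrt{nL}$ there. With (B), this proves the bounds on $S$.

The function defining an increment of $W$ has second moment $O(|u-\tilde u|)$. On $\mathbb B$, the function defining an increment of $V/\rho$ is bounded and has second moment $O(|\theta-\tilde\theta|)$. Lemma 1 completes (c).

On all of $\Theta$, Lemma 1 bounds the change of $W+V$ from $\theta^*$ to $\theta$ by $C(\sqrt{nL|h|}+L)$. Young's inequality gives $\sqrt{nL|h|}\le n|h|^2/L+n^{1/3}L$. By (B), $M(\theta^*)-M(\theta)$ lies between $c|h|^2$ and $C|h|^2$. Hence $\ell(\theta^*)-\ell(\theta)$ has the expansion stated in (b). It follows that $\Delta(\theta^*)=O(n^{1/3}L)$, which proves (b). $\square$

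### Moving the observations

Fix a rough level and drop the index $t$. Let $b$ be a smooth function with $0\le b\le1$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. With $Z=(1,X')'$, put
$$m_*=\mathbb E\{J^*(X)^2f^*(Z'\beta^*\mid X)\}>0,\qquad \chi(\xi)=m_*^{-1}\,\mathbb E\{J^*(X)^2f^*(Z'\beta^*\mid X)\,b(Z'\xi)\}.$$
Then $0\le\chi\le1$, and $\chi=1$ on a ball $|\xi|\le r_0$.

Moreover $\chi(\xi)\to0$ as $|\xi|\to\infty$. Indeed, along any sequence with $\xi/|\xi|\to e$, we have $Z'e\ne0$ almost surely by (A), so $b(Z'\xi)\to0$. For a set $\Xi$ of $N$ points we may therefore fix $r>r_0$, depending on $\Xi$ only through $N$, such that
$$N\chi(\xi)\le1/8\qquad\text{for }|\xi|\ge r.\tag{5}$$

Given a centre $\gamma$, a scale $\epsilon$ and a height $H$, define
$$\zeta(x,y)=\frac{J^*(x)}{m_*}\sum_{\xi\in\Xi}b\Big(\frac{y-z'\gamma}\epsilon-z'\xi\Big),\qquad\psi=\epsilon\,\partial_y\zeta.$$
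Let $\Psi=\Psi_{\gamma,\epsilon,H}$ replace each $Y_i$ by $Y_i-(H/n)\zeta(X_i,Y_i)$. Write $\ell^\Psi$ for the log-likelihood of the new sample. For a constant $A\ge1$ we consider the range
$$|\gamma-\beta^*|\le\rho,\qquad\epsilon\le n^{-1/3},\qquad L\le H\le A\sqrt{n\epsilon}.\tag{6}$$
In this range $H/(n\epsilon)\le A^2/L\to0$, so $\Psi$ acts on each response by an increasing diffeomorphism.

**Lemma 3.** *Fix $\Xi$ and $A$. On $\Omega_n$, uniformly over (6):*

*(a) $\sup_\Theta|\ell^\Psi-\ell|\le C_1H+O(\sqrt{HL})$, where $C_1$ does not depend on $A$. In particular $\ell^\Psi<\sup\ell$ outside $\mathbb B$.*

*(b) On $\mathbb B$,*
$$\ell^\Psi(\theta)-\ell(\theta)=H\sum_{\xi\in\Xi}\chi\Big(\frac{\beta-\gamma}\epsilon-\xi\Big)+O(\sqrt{HL}).$$

*(c) We have $|\nu\psi|\le C\sqrt{n\epsilon L}$. For non-random $\gamma,\epsilon,H$ and every event $E\subset\Omega_n$,*
$$\mathbb P(\Psi E)\ge c\,\mathbb E\big[1_E\exp\{-H|\nu\psi|/(n\epsilon)\}\big].$$

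*Proof.* The function $\zeta$ vanishes outside a slab $|y-z'\gamma|\le C\epsilon$. By Lemma 2(a), at most $Cn\epsilon$ observations move, each by $O(H/n)$ and within a bounded set. The terms $g_\theta$ therefore change by $O(H\epsilon)=O(1)$ in total.

A moved response is at most $q$ exactly when the original is at most $\tilde q$, where
$$\tilde q=q+\frac Hn\zeta(x,\tilde q)=q+\frac Hn\Big\{\zeta(x,q)+O\Big(\frac H{n\epsilon}\Big)\Big\}.$$
For one observation, the change in the jump terms of (1) thus has mean at most $C_1H/n$ in absolute value, and second moment $O(H/n)$. By Lemma 1 the total change differs from its mean by $O(\sqrt{HL})$. This gives the bound in (a). The last claim of (a) follows from Lemma 2(b), as $H=O(n^{1/3})$.

For $\theta\in\mathbb B$ the other planes do not meet the slab. Also $J(x;\theta)=J^*(x)+O(\rho)$, and between $q=z'\beta$ and $\tilde q$ the true density is $f^*(z'\beta^*\mid x)+O(\rho)$. The mean total change is therefore
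$$H\,\mathbb E\{J^*(X)f^*(Z'\beta^*\mid X)\,\zeta(X,Z'\beta)\}+O\{H\rho+H^2/(n\epsilon)\}.$$
The first term is the sum in (b), and the error is $O(L)$.

The bound on $\nu\psi$ is Lemma 1. By change of variables, $\mathbb P(\Psi E)=\mathbb E(1_E\Lambda)$, where
$$\Lambda=\prod_i\frac{f^*(Y_i-H\zeta_i/n\mid X_i)}{f^*(Y_i\mid X_i)}\Big(1-\frac H{n\epsilon}\psi_i\Big)$$
and the subscript $i$ denotes evaluation at $(X_i,Y_i)$. Expanding the at most $Cn\epsilon$ non-trivial factors gives
$$\log\Lambda=-\frac H{n\epsilon}\sum_i\psi_i+O\Big(H\epsilon+\frac{H^2}{n\epsilon}\Big).$$
Integration by parts in $y$ gives $\mathbb E\psi=O(\epsilon^2)$. Hence $\log\Lambda=-H\nu\psi/(n\epsilon)+O(1)$, which proves (c). $\square$

At scale $\epsilon$ we take the centres from a cubic grid of mesh $r_0\epsilon/\sqrt d$. Let $\gamma(\epsilon)$ be the grid point nearest to $\hat\beta$, so that $|\hat\beta-\gamma(\epsilon)|\le r_0\epsilon$.

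**Lemma 4.** *Let $\lambda\ge L$ and suppose that $\epsilon=\lambda^2L^8/n\le n^{-1/3}$. The probability that $\Omega_n$ occurs and some $\theta$ has $\Delta(\theta)\le\lambda$ and $|\beta-\gamma(\epsilon)|>r\epsilon$ is at most $CL^{-3/2}$.*

*Proof.* Take $\Xi=\{0\}$ and $A=1$. Let $E_\gamma$ be the part of the event on which $\gamma(\epsilon)=\gamma$. Put $H_j=j\lambda L^2$ for $1\le j\le L^{3/2}$, and $\Psi_{\gamma,j}=\Psi_{\gamma,\epsilon,H_j}$. These satisfy (6). The errors in Lemma 3(b) are $O(\lambda L^{7/4})=o(H_1)$. Since $H_j\sqrt{L/(n\epsilon)}\le1$, Lemma 3(c) gives
$$\mathbb P(\Psi_{\gamma,j}E_\gamma)\ge c\,\mathbb P(E_\gamma).$$

For fixed $\gamma$ these images are disjoint. Suppose that $\Psi_{\gamma,j}\omega=\Psi_{\gamma,i}\tilde\omega$ with $j>i$ and $\omega,\tilde\omega\in E_\gamma$. On $\mathbb B$ the log-likelihoods of the two samples satisfy
$$\tilde\ell=\ell+(H_j-H_i)\,\chi\{(\beta-\gamma)/\epsilon\}+o(H_1).$$
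The factor $\chi$ equals one at $\hat\theta(\omega)$ and is at most $1/8$ when $|\beta-\gamma|>r\epsilon$. Every point of $\mathbb B$ with $|\beta-\gamma|>r\epsilon$ therefore lies more than $H_1/2>\lambda$ below $\sup\tilde\ell$. Points outside $\mathbb B$ lie more than $\lambda$ below it by Lemma 2(b). This contradicts $\tilde\omega\in E_\gamma$.

By Lemma 3(a) and (b), every sample in $\Psi_{\gamma,j}E_\gamma$ has its $\hat\beta$ within $r\epsilon$ of $\gamma$. A sample can therefore belong to such images for only boundedly many $\gamma$. Summing over $\gamma$ and $j$ gives $cL^{3/2}\sum_\gamma\mathbb P(E_\gamma)\le C$. $\square$

### Proof of Theorem 1

For $\lambda\ge n^{1/3}L^{3/2}$, all half-widths of $\mathcal B(\lambda)$ equal $\sqrt{\lambda/n}$, and both inclusions follow from Lemma 2(b). Now let $L^3\le\lambda\le n^{1/3}L^{3/2}$. Then $\{\Delta\le\lambda\}\subset\mathbb B'$ and $\lambda^2/n\le L^{9/4}\sqrt{\lambda/n}$.

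*Outer inclusion.* Apply Lemma 4 to every rough level and every admissible $\lambda$ that is a power of two. The total failure probability is $O(L^{-1/2})$. When the next power of two above $\lambda$ is not admissible, use $|u-\hat u|\le\rho\le4L^9\lambda^2/n$ instead. In both cases, $\Delta(\theta)\le\lambda$ implies
$$|u-\hat u|\le CL^9\lambda^2/n\le L^{12}\min\big(\lambda^2/n,\sqrt{\lambda/n}\big).$$

From such a $\theta$, move $v$ a distance $\sqrt{\lambda/n}$ along $\nabla_vS$. The new point lies in $\mathbb B$, the term $W$ is unchanged, and $\ell$ rises by at most $\lambda$. Lemma 2(c) then gives
$$|\nabla_vS(\theta)|\le C\sqrt{n\lambda}.\tag{7}$$
This holds at $\hat\theta$ too. By strong concavity and the bound on $\nabla^2S$,
$$cn|v-\hat v|\le|\nabla_vS(u,v)-\nabla_vS(u,\hat v)|\le C\sqrt{n\lambda}+Cn|u-\hat u|.$$
Hence $|v-\hat v|\le L^{13}\sqrt{\lambda/n}$.

*Inner inclusion.* Let $\theta\in\hat\theta+L^{-13}\mathcal B(\lambda)$, a subset of $\mathbb B$. By Lemma 2(c) and (7), the change in $S$ from $\hat\theta$ to $\theta$ is at most
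$$CL^{-13}\big(n^{2/3}L\cdot\lambda^2/n+\lambda\big)=o(\lambda).$$
The changes in $W$ and $V$ are $O(\lambda L^{-6}+L)$ and $O(L^2)$. Thus $\Delta(\theta)\le1+o(\lambda)\le\lambda$. $\square$

### Planting peaks at many scales

Fix $\Xi$, $0<\delta<1/3$ and $B\ge4$. Put $K=\lfloor\delta\log_Bn\rfloor$, and for $k=1,\dots,K$ let $\epsilon_k=n^{-1/3}B^{-k}$ and $\gamma_k=\gamma(\epsilon_k)$. Let $B_{k,\xi}$ be the closed ball with centre $\gamma_k+\epsilon_k\xi$ and radius $r\epsilon_k$.

**Lemma 5.** *There is a constant $A\ge2$ with the following property. Put $H_k=A\sqrt{n\epsilon_k}$ and $\omega^k=\Psi_{\gamma_k,\epsilon_k,H_k}\omega$, and let $\ell^k$ be the log-likelihood of $\omega^k$. Each $\omega\in\Omega_n$ has a set of "calm" indices $k$, for which*
$$\sup_{\beta\in B_{k,\xi}}\ell^k\ge\sup\ell+\tfrac34H_k\quad(\xi\in\Xi),\qquad\sup_{\beta\notin\bigcup_\xi B_{k,\xi}}\ell^k\le\sup\ell+\tfrac14H_k.\tag{8}$$
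*Moreover, let $E\subset\Omega_n$ be an event and let $F_1,\dots,F_K$ be disjoint events. If $\omega^k\in F_k$ whenever $\omega\in E$ and $k$ is calm, then $\mathbb P(E)\le C/K$.*

*Proof.* **Most scales are calm.** For $|\beta-\beta^*|\le\rho$, consider $2N+1$ sequences $(f_k)_{k\le K}$. The first $2N$ are
$$f_k=J^*(I_{\beta\pm\epsilon_k\xi}-I_\beta),\qquad\xi\in\Xi.$$
In the last, $f_k$ is the function $\psi$ at scale $\epsilon_k$, centred at the grid point nearest to $\beta$. As $\beta$ varies, only polynomially many sequences of grid points occur.

In every case $|f_k|\le C\,1\{|y-z'\beta|\le C\epsilon_k\}$. For any choice of signs, $F=\sum_k\pm f_k/\sqrt{\epsilon_k}$ therefore satisfies
$$|F|\le C\epsilon_K^{-1/2},\qquad\mathbb EF^2\le C\sum_{j,k}B^{-|j-k|/2}\le CK.$$
There are $2^K\le n$ choices of signs. Lemma 1, applied to $\sqrt{\epsilon_K}F$, gives uniformly in $\beta$
$$\sum_{k\le K}\frac{|\nu f_k|}{\sqrt{n\epsilon_k}}\le C\sqrt{KL}+\frac{CL}{\sqrt{n\epsilon_K}}\le C'K,$$
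since $K\ge cL$. Take $\beta=\hat\beta$. For a large enough constant $C_2$, at least $K/2$ indices satisfy $|\nu f_k|\le C_2\sqrt{n\epsilon_k}$ for all $2N+1$ sequences. These are the calm indices. The constant $C_2$ does not involve $A$.

**The peaks.** Let $k$ be calm, and let $\theta_\pm$ be $\hat\theta$ with $\hat\beta$ replaced by $\hat\beta\pm\epsilon_k\xi$. By Lemma 2(c),
$$\ell(\theta_+)+\ell(\theta_-)-2\ell(\hat\theta)\ge-Cn\epsilon_k^2-2C_2\sqrt{n\epsilon_k}-CL^2.$$
Now $\ell(\theta_-)\le\ell(\hat\theta)+1$ and $n\epsilon_k^2\le\sqrt{n\epsilon_k}$. Hence $\Delta(\theta_+)\le A_0\sqrt{n\epsilon_k}$ for a constant $A_0\ge1$. Choose $A=8A_0$.

At $\theta_+$ the term of Lemma 3(b) indexed by $\xi$ equals $H_k$, and the other terms are non-negative. This gives the first part of (8). The second follows from (5) and Lemma 3(a) and (b).

**Counting.** Let $E_{k,\gamma}$ be the part of $E$ on which $k$ is calm and $\gamma_k=\gamma$. There $H_k|\nu\psi|/(n\epsilon_k)\le AC_2$. By Lemma 3(c), the image of $E_{k,\gamma}$ has probability at least $c\,\mathbb P(E_{k,\gamma})$.

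By (8), a sample in this image has its $\hat\beta$ within $C\epsilon_k$ of $\gamma$. For fixed $k$ the images thus have bounded overlap, and they all lie in $F_k$. Therefore
$$\frac K2\,\mathbb P(E)\le\sum_{k,\gamma}\mathbb P(E_{k,\gamma})\le C\sum_k\mathbb P(F_k)\le C.\qquad\square$$

### Proof of Corollary 1

The inner box of Theorem 1 at $\lambda=L^3$ lies in $\Theta$ and has volume at least $n^{-2D}$. Hence $\Pi_n(\Delta>2L^3)\le Cn^{2D}e^{-L^3}$. The outer inclusion at $\lambda=2L^3$ now gives (i).

For (ii), apply Lemma 5 with $\Xi=\{3re\}$, with $B=13$, and with $\min(\delta/2,1/4)$ in place of $\delta$. Let $E$ be the event in (ii) intersected with $\Omega_n$. Note that $n^{-1/3-\delta}=o(\epsilon_K)$. If $\omega\in E$ and $k$ is calm, then by (8) the sample $\omega^k$ belongs to
$$F_k=\{r\epsilon_k/2\le e'\hat\beta-b_n\le6r\epsilon_k\}.$$
These events are disjoint, so $\mathbb P(E)\to0$. $\square$

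### Proof of Proposition 1

Take $r$ from (5), and choose $B\ge4$ with $\sqrt B>8C_1+2$. This can be done before $A$ is chosen, because $C_1$ does not depend on $A$.

For any sample, let $\Gamma$ be the maximum of the left side of (3) over the scales $\epsilon_1,\dots,\epsilon_K$ and over the grid centres within $\rho$ of $\beta^*$. Changing $\ell$ uniformly by at most $s$ changes $\Gamma$ by at most $2s$.

Let $E=\Omega_n\cap\{\Gamma\le H_K/2\}$. If $\omega\in E$ and $k$ is calm, (8) gives $\Gamma(\omega^k)\ge H_k/2$. Lemma 3(a) gives $\sup|\ell^k-\ell|\le2C_1H_k$. Hence $\omega^k$ belongs to
$$F_k=\{H_k/2\le\Gamma\le(4C_1+1)H_k\}.$$
Since $H_k/H_{k+1}=\sqrt B$, these events are disjoint, and Lemma 5 gives $\mathbb P(E)\to0$. Finally $H_K/2\ge n^{1/3-\delta/2}$. $\square$

### Proof of Theorem 2

**Choice of the pattern.** Let $N=R(d-1)+2$. Choose $N$ points of $\mathbb R^d$ such that, whenever $d$ pairs of them form a forest, the $d$ differences are linearly independent. Almost every choice works: the differences along a forest can be assigned freely, so each determinant is a non-zero polynomial in the points.

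Dilate this set to obtain $\Xi$. For a large enough dilation, independence persists when each difference is perturbed by at most $2r$, and distinct points are more than $2r+1$ apart.

Apply Proposition 1 with $\delta/2$. We obtain balls $B_\xi$ at mutual distance at least $\epsilon\ge n^{-1/3-\delta/2}>n^{-\alpha}$. The barrier in (3) is at least $\Gamma_0=n^{1/3-\delta/4}$. The event on which this happens does not depend on the sampler.

**The pattern is disconnected.** Given the hyperplanes of a sampler, join $\xi$ and $\tilde\xi$ if $B_\xi-B_{\tilde\xi}$ meets one of them. A spanning tree would have $R(d-1)+1$ edges, so $d$ of its edges would use the same hyperplane. That hyperplane would then contain $d$ independent vectors, which is impossible.

So $\Xi$ splits into two non-empty parts with no edge between them. Let $U_1$ and $U_2$ be the sets of $\theta$ for which $\beta$ lies in a ball of the first or second part, and let $U_0$ be the rest of $\Theta$. No increment of the form (2) leads from $U_1$ to $U_2$ or back. By Corollary 1(i) one of them, say $U_1$, has posterior probability at most $n^{-3}$.

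**The starting ball.** Put $\ell_0=\sup_{U_0}\ell$. The union of the balls has diameter $O(n^{-1/3})$, so $U_0$ contains a point within $O(n^{-1/3})$ of $\theta^*$. By Lemma 2(b), $\ell_0\ge\sup\ell-Cn^{1/3}L$.

Choose $\bar\theta\in U_1$ with $\ell(\bar\theta)\ge\ell_0+\Gamma_0-1$. It lies in $\mathbb B'$. Let $O$ be the ball of radius $n^{-1/3-\delta}$ around it. By Lemma 2(c), $\ell$ varies on $O$ by at most $Cn^{1/3-\delta/2}L=o(\Gamma_0)$. Hence $\ell\ge\ell_0+\Gamma_0/2$ on $O$. So $O$ misses $U_0$, and it is too small to meet $U_2$. Thus $O\subset U_1\cap\mathbb B$.

**The escape time.** Let $\pi$ be the prior density and $\mathcal Z=\int e^\ell\pi$. The uniform law on $O$ has density at most $Cn^D\mathcal Ze^{-\ell_0-\Gamma_0/2}$ with respect to $\Pi_n$. Invariant kernels preserve this bound. Since $\Pi_n(U_0)\le e^{\ell_0}/\mathcal Z$, at every time the chain lies in $U_0$ with probability at most $Cn^De^{-\Gamma_0/2}$.

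To leave $U_1$, the chain must visit $U_0$ or make a move outside (2). The probability of doing so by time $m$ is at most
$$m\{Cn^De^{-\Gamma_0/2}+\exp(-n^{1/3})\}.$$
For $m\le\exp(n^{1/3-\delta})$ this is $o(1/n)$. Together with $\Pi_n(U_1)\le n^{-3}$, this proves the theorem. $\square$

### Proof of Proposition 2

We first record a fact about any Metropolis kernel with a symmetric proposal. A proposal that raises $\Delta$ by $s>0$ is accepted with probability at most $Ce^{-s}$. The expected positive part of the change in $\Delta$ in one step is therefore at most a constant.

Let $G=M(\theta^*)-M$. From every $\theta\ne\theta^*$, the proposal $\tilde\theta$ satisfies $G(\tilde\theta)\le(1-c)G(\theta)$ with probability at least $c|h|$. Near $\theta^*$ this holds because some partial derivative of $M$ has size at least $c|h|$. Away from $\theta^*$ it follows from the hypothesis and compactness, since the endpoints of a coordinate segment of a polytope are continuous in $\theta$.

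Outside $\mathbb B$, Lemma 2(b) shows that such a proposal reduces $\Delta$ by a fixed fraction. It is accepted with probability at least $c$. On $\mathbb B$ we have $\Delta\le Cn^{1/3}L^2$. Given the data, it follows that
$$\mathbb E\{\Delta(\theta_{m+1})\mid\theta_m\}\le(1-cn^{-1/3})\Delta(\theta_m)+CL^2.$$

After $n$ steps from any start, $\Delta$ has mean at most $Cn^{1/3}L^2$. With probability at least $1/2$, the chain then lies in a cube of half-width $C\rho$ around $\theta^*$ in the pivotal coordinates. Moves within this cube are accepted with probability at least $\exp(-Cn^{1/3}L^2)$.

Consider the event that the next $D$ steps update each coordinate once, within the cube. It shows that the $(n+D)$-step kernel dominates $\exp(-Cn^{1/3}L^2)$ times the uniform law on the cube. Doeblin's coupling bound gives the upper bound on $t_{\rm mix}$, and Theorem 2 gives the lower bound. $\square$

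### Proof of Theorem 3

**A flat box at the top.** Put $\eta=L^{-20d-1}$ and
$$\mathcal G=\{\theta:|u-\hat u|_\infty\le\eta/n,\ \ |v-\hat v|_\infty\le n^{-1/2}\}.$$
We show that $\Delta\le C$ on $\mathcal G$, with probability tending to one.

Fix a rough level. For a set $\mathcal I$ of $d+1$ indices, let $\hat\theta^{\mathcal I}$ be the estimate computed without those observations. Suppose that they all lie within $C\eta/n$ of the plane $z'\hat\beta$. Their contribution to $\ell$ is then bounded uniformly on $\Theta$, so $\Delta(\hat\theta^{\mathcal I})\le C$. On the event of Theorem 1, this implies $|\hat\beta-\hat\beta^{\mathcal I}|\le L^{20}/n$.

Cover the ball of radius $L^{20}/n$ around $\hat\beta^{\mathcal I}$ by $C(L^{20}/\eta)^d$ balls of radius $\eta/n$. The omitted observations must all lie within $C\eta/n$ of the plane given by one of the centres. They are independent of $\hat\beta^{\mathcal I}$, so this has probability at most $C(L^{20}/\eta)^d(\eta/n)^{d+1}$. Summing over $\mathcal I$ gives $CL^{20d}\eta\to0$.

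Hence at most $d$ observations change side of each rough plane as $\theta$ ranges over $\mathcal G$. The centring term in $W$ has Lipschitz constant $O(n)$, so $W$ varies by $O(1)$ on $\mathcal G$. By Lemma 2(c), $V$ varies by $o(1)$. The argument for (7), with a step of length $n^{-1/2}$, gives $|\nabla_vS(\hat\theta)|\le C\sqrt n$. So $S$ also varies by $O(1)$, and the claim follows.

**Drift.** On its support, the density (4) satisfies $q(s)\ge c/\{L(|s|+1/n)\}$. Let $\lambda=\Delta(\theta)\ge2L^3$. The box $\hat\theta+L^{-13}\mathcal B(\lambda/2)$ lies in $\Theta$, because $\lambda\le Cn$ and $\theta^*$ is interior. On this box $\Delta\le\lambda/2$.

Let $a\ge1/n$ be the half-width of $\mathcal B(\lambda)$ in some coordinate. In that coordinate the box has width at least $aL^{-13}/2$, and by Theorem 1 it lies within $2aL^{13}$ of $\theta$. The proposal therefore hits the box with probability at least $(cL^{-27})^D$. It is then accepted with probability at least $c$.

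Put $p=L^{-28D}$. Using the bound on upward moves from the previous proof, we obtain
$$\mathcal K\Delta\le(1-p)\Delta+C.$$
This also holds where $\Delta<2L^3$, since $pL^3\to0$. After $m_0=\lceil L/p\rceil$ steps from any start, $\Delta$ has mean at most $C/p$. With probability at least $1/2$ it is then at most $2C/p$, which is bounded by a power of $L$.

**Minorisation.** Let $\Delta(\theta)\le2C/p$. By Theorem 1, up to a power of $L$, the point $\theta$ is within $1/n$ of every point of $\mathcal G$ in the coordinates $u$, and within $n^{-1/2}$ in the coordinates $v$. Up to a power of $L$, these are also the widths of $\mathcal G$. Proposals into $\mathcal G$ are accepted with probability at least $c$, since $\Delta\le C$ there.

Consequently, for some $\kappa_1$ depending only on $P$ and $T$,
$$\mathcal K^{m_0+1}(\theta,\cdot)\ge L^{-\kappa_1}\,\mathrm{Unif}(\mathcal G)\qquad\text{for all }\theta\in\Theta.$$
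By Doeblin's bound, the total variation distance after $m$ steps is at most $(1-L^{-\kappa_1})^{\lfloor m/(m_0+1)\rfloor}$. This proves the theorem with $\kappa=\kappa_1+28D+2$. $\square$

### Proof of Proposition 3

Condition (A) is clear. After a translation we may take $\mu^0=0$. Let $f_s$ be the error density. Let $m_s(\vartheta)$ be the expected log-likelihood of the model without covariates, whose parameter $\vartheta=(q_1,\dots,q_T,\mu,\sigma)$ has scalar entries. Then $M(\theta)=\mathbb E\,m_s\{\vartheta_\theta(X)\}$, where $\vartheta_\theta(x)$ is affine in $x$ and ranges over a fixed compact set.

It suffices to show that on this set $m_s$ has a unique maximiser, with negative definite Hessian, which tends to $\vartheta^0$ as $s\to0$. The corresponding constant function is then interior to $\Theta$ and uniquely maximises $M$. The Hessian of $M$ there is $\nabla^2m_s\otimes\mathbb EZZ'$, and the jumps are non-zero by continuity.

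As $s\to0$, $m_s$ converges uniformly to the criterion $m_0$ of the density $w\phi$. That criterion has the unique maximiser $\vartheta^0$, because the $T$ discontinuities identify the $q_t$ and the shape within a cell identifies $(\mu,\sigma)$. So all maximisers of $m_s$ tend to $\vartheta^0$.

Let $\pi_t$ be the $f_s$-probability of cell $t$. Differentiation gives
$$\partial_{q_t}m_s=J_t(\vartheta)f_s(q_t)-\phi(q_t;\mu,\sigma^2)\Big(\frac{\pi_t}{p_t}-\frac{\pi_{t+1}}{p_{t+1}}\Big).$$
At a maximiser this vanishes, so
$$w^{(s)}(q_t)\to\frac{w_t^0-w_{t+1}^0}{\log(w_t^0/w_{t+1}^0)}.$$
The limit lies strictly between $w_t^0$ and $w_{t+1}^0$. Hence $|q_t-q_t^0|\le Cs$ at every maximiser.

Consider the convex set on which these inequalities hold and $(\mu,\sigma)$ lies in a small fixed ball around its value at $\vartheta^0$. On this set the Hessian of $m_s$ is a bounded matrix plus the diagonal entries $J_tf_s'(q_t)\le-c/s$ in the coordinates $q_t$.

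Its $(\mu,\sigma)$ block is close to minus the Fisher information of the model with the $q_t$ held fixed. That information is positive definite, since in every non-zero direction the score is a non-constant polynomial on each cell. For small $s$ the whole Hessian is therefore negative definite on this convex set. The set contains all maximisers, so the maximiser is unique and non-degenerate. $\square$
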